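\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,mathtools,enumerate}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\osc}{osc}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\jj}{\mathbf{j}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
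\title{\textbf{On the existence of a value in switching controls for the finite horizon zero-sum optimal switching game}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the zero-sum optimal switching game played control against control in a Brownian filtration. A published theorem asserts that this game has a value whenever the associated system of doubly reflected BSDEs is solvable. We disprove that assertion and replace it by a necessary and sufficient verification theorem, valid for continuous non-negative costs under the usual consistency conditions. For uniformly elliptic diffusions with bounded coefficients and constant positive costs, we prove a rigidity theorem for games that have a value. In that setting, suppose that there is no terminal reward and no free loop, and that the running rewards are separated linear functions plus a bounded uniformly continuous term. Under an explicit interlocking condition, the game then generically has no value at any initial state before the horizon. If the slopes are affinely independent in a joint sense and the added term is constant, a value exists if and only if the rewards are separated.
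\end{abstract}

\noindent\textbf{MSC2020 Classification:} 91A15, 91A55, 93E20, 60G40, 35B50.

\noindent\textbf{JEL Classification:} C61, C72, C73.

\noindent\textbf{Key words:} optimal switching games, open-loop controls, interconnected obstacles, verification theorem, Hopf lemma.

\section{Zero-sum switching, control against control}

In a zero-sum optimal switching game each of two players holds one of finitely many modes. The pair of modes $(i,j)$ determines a running payment $f^{i,j}$ and a terminal payment $h^{i,j}$ from player 2 to player 1. A change of mode costs player 1 a fee $\hat g^{i,k}$ and player 2 a fee $\check g^{j,\ell}$, paid to the opponent.

Such games have been treated with partial differential equations \cite{Yong,TangHou,DHMZ} and with backward stochastic differential equations (BSDEs) \cite{HuTang,DHMZ,HMM}; see \cite{HM} for a variant with one common cycle of modes. The probabilistic approach is built on the doubly reflected system
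\begin{equation}\label{eq:system}
\begin{gathered}
Y^{i,j}_s=h^{i,j}+\int_s^Tf^{i,j}_tdt+K^{i,j}_T-K^{i,j}_s-\int_s^TZ^{i,j}_tdB_t,\\
\max_{k\ne i}\{Y^{k,j}_s-\hat g^{i,k}_s\}\le Y^{i,j}_s\le\min_{\ell\ne j}\{Y^{i,\ell}_s+\check g^{j,\ell}_s\},
\end{gathered}
\end{equation}
where $K^{i,j}$ increases only on the lower obstacle and decreases only on the upper one.

Let $J(\alpha,\beta)$ be the payoff produced by adapted switching controls $\alpha$ and $\beta$. The game has a \emph{value in controls} if $\check V=\sup_\alpha\inf_\beta J$ equals $\hat V=\inf_\beta\sup_\alpha J$. Djehiche, Hamad\`ene, Morlais and Zhao \cite{DHMZ} identified $Y$ with this value for \emph{separated} rewards, $f^{i,j}=f_1^i+f_2^j$ and $h^{i,j}=h_1^i+h_2^j$. Hamad\`ene, Martyr and Moriarty \cite[Theorem 3.1(i)]{HMM} assert that separation can be dropped. They construct a non-anticipative strategy $\bar\beta^*$ with $\sup_\alpha J(\alpha,\bar\beta^*(\alpha))=Y$, and its analogue for player 1, and infer $\hat V\le Y\le\check V$. However, these strategies only give $\check V\le Y\le\hat V$. Example~\ref{ex:pennies} below shows that the assertion is false. The question of when a value exists is therefore open, and we address it with three results.

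First, Theorem~\ref{thm:ver} determines $\hat V$ and $\check V$ in the general non-Markovian setting of \cite{HMM}, without the non-free loop property. The upper value is the smallest supersolution of a system like \eqref{eq:system} in which the modes of player 1 are replaced by probability vectors and his fees by optimal transport costs. The lower value has the mirror description. This gives a necessary and sufficient verification theorem.

Second, Theorem~\ref{thm:rigid} shows that a value is a rigid property when the noise is a non-degenerate diffusion and the costs are constant and positive. Roughly speaking, once one player has reached a switching boundary, the other must have no use for knowing whether the switch took place.

Third, Theorem~\ref{thm:generic} uses this rigidity to prove generic non-existence, at every initial state before the horizon, for a class of games with asymptotically linear rewards. An arbitrarily small interaction between the players suffices. Corollary~\ref{cor:iff} gives a family of games, with any numbers of modes, in which the separation hypothesis of \cite{DHMZ} is necessary as well as sufficient.

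It is known that stochastic differential games in controls may lack a value; see Buckdahn's example in \cite[Example 2.1]{PTZ}. Their one-sided values are studied as Stackelberg problems in \cite[Section 5]{LZZ}. Our proof of Theorem~\ref{thm:ver} borrows two ideas from the theory of online algorithms: Yao's minimax principle \cite{Yao}, and the description of a randomised algorithm by a fractional one \cite[Section 2]{CM}. Probability measures also serve as states in the game with a blind player of \cite{CS}. The rigidity theorem rests on the barrier argument behind Hopf's boundary point lemma \cite{PW}.

Section~\ref{sec:setup} describes the game. Section~\ref{sec:ver} contains the verification theorem, and Section~\ref{sec:diff} the results for diffusions.

\section{Probabilistic framework and notation}\label{sec:setup}

Let $(\F_t)_{t\le T}$ be the completed filtration of a standard Brownian motion $B$ of dimension $d\ge1$, realised on Wiener space. All stopping times are bounded by $T$.
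\begin{itemize}
\item $\mathcal H^2$ is the space of progressive processes that are square-integrable for $dt\otimes d\PP$.
\item $\mathcal S^2_c$ is the space of continuous adapted processes $Y$ with $\sup_t|Y_t|\in L^2$.
\item For an event $A$ we write $\E_A[\,\cdot\,]=\E[\one_A\,\cdot\,]$.
\end{itemize}

\subsection{Rewards, costs and controls}

The mode sets are $\Gamma^1=\{1,\dots,m_1\}$ and $\Gamma^2=\{1,\dots,m_2\}$, with $m_1,m_2\ge2$ and $m=m_1\vee m_2$. The data are $f^{i,j}\in\mathcal H^2$, $h^{i,j}\in L^2(\F_T)$ and $\hat g^{i,k},\check g^{j,\ell}\in\mathcal S^2_c$, with $\hat g^{i,i}=\check g^{j,j}=0$. Put
\[
\bar f_t=\max_{i,j}|f^{i,j}_t|,\qquad \Xi=\int_0^T\bar f_t\,dt+\max_{i,j}|h^{i,j}|,
\]
and let $G\in L^2$ be the supremum over $[0,T]$ of all the switching costs.

\begin{definition}
A \emph{control} for player 1, started at the stopping time $\sigma$ in mode $i$, is an adapted left-continuous $\Gamma^1$-valued process $\alpha$ on $[\sigma,T]$ with $\alpha_\sigma=i$ and finitely many jumps. It switches at $t<T$ if $\alpha_{t+}\neq\alpha_t$. Its cost is $\hat C(\alpha)=\sum_{\sigma\le t<T}\hat g_t^{\alpha_t,\alpha_{t+}}$, and $\mathcal A^i_\sigma$ is the set of such controls with integrable cost. For player 2 we define $\check C(\beta)$ and $\mathcal B^j_\sigma$ in the same way.
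\end{definition}

Let $\Delta$ be the simplex of probability vectors on $\Gamma^1$. In superscripts we identify $i$ with the vertex $e_i$. For $p,q\in\Delta$ set
\[
f^{p,j}=\sum_ip_if^{i,j},\qquad h^{p,j}=\sum_ip_ih^{i,j},\qquad \hat g^{p,q}_t=\min_{\gamma}\sum_{i,k}\gamma_{ik}\,\hat g^{i,k}_t,
\]
where $\gamma$ runs over the couplings of $p$ and $q$. A \emph{fractional control} is a control with $\Delta$ in place of $\Gamma^1$. We write $\mathcal P^p_s$ for those started at $(s,p)$ with integrable cost.

\subsection{The game and its values}

The payoff to player 1 is
\[
R_\sigma(\alpha,\beta)=\int_\sigma^Tf_t^{\alpha_t,\beta_t}dt+h^{\alpha_T,\beta_T}-\hat C(\alpha)+\check C(\beta),\qquad J_\sigma=\E[R_\sigma\mid\F_\sigma].
\]
The same formula applies to fractional controls. It is concave in them, because $\hat g^{p,q}$ is jointly convex in $(p,q)$. Define
\[
W^i_\sigma(\beta)=\esssup_{\alpha\in\mathcal A^i_\sigma}J_\sigma(\alpha,\beta),\qquad
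\hat V^{i,j}_s=\essinf_{\beta\in\mathcal B^j_s}W^i_s(\beta),\qquad
\check V^{i,j}_s=\esssup_{\alpha\in\mathcal A^i_s}\essinf_{\beta\in\mathcal B^j_s}J_s(\alpha,\beta).
\]
The game \emph{has a value at $(s,i,j)$} if $\hat V^{i,j}_s=\check V^{i,j}_s$ a.s. A \emph{strategy} is a non-anticipative map from the controls of one player to those of the other: inputs that agree a.s.\ up to a stopping time have outputs that agree a.s.\ up to that time.

\begin{remark}\label{rem:freeze}
Freezing a control after its $M$-th switch does not increase its cost. It changes the reward terms by at most $2\Xi$, and only on the event that there are more than $M$ switches. So the values are unchanged if controls must have a bounded number of switches, or a square-integrable cost as in \cite{HMM}.

Controls can also be pasted along events in $\F_\sigma$. The essential extrema used below are therefore local, are monotone limits, and commute with conditional expectations.
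\end{remark}

\subsection{Assumptions}

The following conditions are always in force.

\begin{assumption}\label{ass:1}
Almost surely, for all $t$ and for both $g=\hat g$ and $g=\check g$:
\begin{enumerate}
\item \emph{Non-negativity:} $g^{a,b}_t\ge0$.
\item \emph{Strict triangle inequality:} $g^{a,c}_t<g^{a,b}_t+g^{b,c}_t$ whenever $a\ne b$ and $b\ne c$.
\item \emph{Terminal consistency:} $h^{k,j}-\hat g^{i,k}_T\le h^{i,j}\le h^{i,\ell}+\check g^{j,\ell}_T$.
\end{enumerate}
\end{assumption}

The \emph{non-free loop property} says that, along every simple cycle of switches in $\Gamma^1\times\Gamma^2$, the two players pay different total fees. We need it only in Theorem~\ref{thm:generic} and its corollary.

\section{A necessary and sufficient verification theorem}\label{sec:ver}

For a family $Y=(Y^{p,j})_{p\in\Delta,\,j\in\Gamma^2}$ put $U^{p,j}(Y)=\min_{\ell\ne j}\{Y^{p,\ell}+\check g^{j,\ell}\}$.

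\begin{definition}
A family $(Y^{p,j})$ in $\mathcal S^2_c$ is a \emph{supersolution} if, for all $p,q\in\Delta$ and $j\in\Gamma^2$:
\begin{enumerate}[(S1)]
\item $Y^{p,j}_T\ge h^{p,j}$;
\item $Y^{p,j}\ge Y^{q,j}-\hat g^{p,q}$;
\item for all stopping times $\sigma\le\tau$ such that $Y^{p,j}<U^{p,j}(Y)$ on $[\sigma,\tau)$,
\[
Y^{p,j}_\sigma\ge\E\Big[\int_\sigma^\tau f^{p,j}_tdt+Y^{p,j}_\tau\Bigm|\F_\sigma\Big].
\]
\end{enumerate}
A family $Y'$, indexed by $\Gamma^1$ and the probability vectors on $\Gamma^2$, is a \emph{subsolution} if $-Y'$ is a supersolution for the game with the players exchanged and rewards $-f,-h$.
\end{definition}

\begin{theorem}\label{thm:ver}
Under Assumption~\ref{ass:1} the following statements hold.
\begin{enumerate}[(i)]
\item \emph{Upper and lower values:} there is a smallest supersolution $\hat Y$, given by
\begin{equation}\label{eq:Y}
\hat Y^{p,j}_\sigma=\essinf_{\beta\in\mathcal B^j_\sigma}\sum_ip_iW^i_\sigma(\beta).
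\end{equation}
In particular $\hat V^{i,j}_s=\hat Y^{i,j}_s$. Likewise there is a largest subsolution $\check Y$, and $\check V^{i,j}_s=\check Y^{i,j}_s$.
\item \emph{The fractional game:} with $\bar\pi\colon\mathcal B^j_s\to\mathcal P^p_s$ and $\bar\beta\colon\mathcal P^p_s\to\mathcal B^j_s$ running over strategies,
\[
\hat Y^{p,j}_s=\esssup_{\bar\pi}\essinf_{\beta}J_s(\bar\pi(\beta),\beta)=\essinf_{\bar\beta}\esssup_{\pi}J_s(\pi,\bar\beta(\pi)).
\]
\item \emph{Existence of a value:} the game has a value at $(s,i,j)$ if and only if there are a supersolution $Y$ and a subsolution $Y'$ with $Y^{i,j}_s\le (Y')^{i,j}_s$ a.s.
\end{enumerate}
\end{theorem}

A solution of \eqref{eq:system} satisfies (S1)--(S3) and their mirror images at the vertices. What a value requires in addition is an extension to the two simplices, and this may be impossible.

\begin{example}\label{ex:pennies}
Take $m_1=m_2=2$, $f^{i,j}=\one_{\{i=j\}}$ and $h=0$. Let every switch cost player 1 the amount $\hat c$ and player 2 the amount $\check c$, where $\hat c>\check c>0$. All the assumptions of \cite{HMM} hold, and $Y^{i,j}_t=\one_{\{i=j\}}\min(T-t,\check c)$ solves \eqref{eq:system}. With $\lambda=\frac12+\frac{\check c}{2\hat c}$ we have
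\[
\check V^{i,j}_0\le\check c,\qquad \lambda T-\hat c\le\hat V^{i,j}_0\le\lambda T+\check c,
\]
so there is no value when $T>2\hat c$.

For the first bound, player 2 answers $\alpha$ by always holding the other mode. For the second, fix $\beta$ and average the payoffs of three controls: copying $\beta$, with weight $\check c/\hat c$, and sitting in mode 1 or in mode 2, with weight $1-\lambda$ each. For the third, apply Theorem~\ref{thm:ver} to
\[
Y^{p,j}_t=\lambda(T-t)+\min\{\hat cp_j,\ \hat c(1-p_j)+\check c\}.
\]
This is a supersolution, since $Y^{p,j}=U^{p,j}(Y)$ if $p_j\ge\lambda$, while $f^{p,j}=p_j<\lambda$ otherwise.
\end{example}

\subsection{Proof of Theorem~\ref{thm:ver}}

By symmetry we only treat the upper value. We take \eqref{eq:Y} as the definition of $\hat Y^{p,j}_\sigma$ for each stopping time $\sigma$. It is concave in $p$. Letting one player stay idle gives $|\hat Y^{p,j}_\sigma|\le\E[\Xi\mid\F_\sigma]$.

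Let $\osc(t,t')$ be the largest oscillation of a switching cost on $[t,t']$, and put
\[
\mathcal E(t,t')=\int_t^{t'}\bar f_r\,dr+m\osc(t,t').
\]
Suppose that a player moves from mode $a$ to mode $b$ by switches made during $[t,t']$. Erasing loops leaves fewer than $m$ switches, so Assumption~\ref{ass:1} shows that
\begin{equation}\label{eq:short}
\text{these switches cost at least } g^{a,b}_{t'}-m\osc(t,t').
\end{equation}

\begin{lemma}\label{lem:cont}
For stopping times $\sigma\le\tau$,
\begin{equation}\label{eq:post}
\big|\hat Y^{p,j}_\sigma-\E[\hat Y^{p,j}_\tau\mid\F_\sigma]\big|\le\E[\mathcal E(\sigma,\tau)\mid\F_\sigma].
\end{equation}
Moreover, the variables \eqref{eq:Y} are the values of a process in $\mathcal S^2_c$.
\end{lemma}

\begin{proof}
Extend controls started at $\tau$ backwards by idling. For a control started at $\sigma$, let a prime denote the control started at $\tau$ in the same initial mode that agrees with it on $(\tau,T]$. By \eqref{eq:short}, and by terminal consistency on $\{\tau=T\}$,
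\begin{align*}
R_\sigma(\alpha,\beta)&\le R_\tau(\alpha',\beta)+\mathcal E(\sigma,\tau),&&\alpha\in\mathcal A^i_\sigma,\ \beta\in\mathcal B^j_\tau,\\
R_\sigma(\alpha,\beta)&\ge R_\tau(\alpha,\beta')-\mathcal E(\sigma,\tau),&&\alpha\in\mathcal A^i_\tau,\ \beta\in\mathcal B^j_\sigma.
\end{align*}
Optimising over $\alpha$ and then over $\beta$ gives \eqref{eq:post}.

Let $t^{(n)}$ be the first multiple of $T/n$ strictly after $t$, capped at $T$. Put $Y^n_t=\E[\hat Y^{p,j}_{t^{(n)}}\mid\F_t]$, which is right-continuous, and continuous off the grid. Let $M^n$ be the martingale with terminal value $\sup_{0\le t'-t\le T/n}\mathcal E(t,t')$. Then $\sup_tM^n_t\to0$ in $L^2$, and \eqref{eq:post} gives $|\hat Y^{p,j}_\sigma-Y^n_\sigma|\le M^n_\sigma$ for every $\sigma$. Hence $(Y^n)$ is uniformly Cauchy in $L^2$, and the jumps of $Y^n$ are bounded by $\sup_tM^n_t$. Its limit is the required process.
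\end{proof}

\begin{lemma}\label{lem:super}
$\hat Y$ is a supersolution, and $\hat Y^{p,j}\le U^{p,j}(\hat Y)$.
\end{lemma}

\begin{proof}
(S1) holds with equality. A control may be preceded by an immediate switch, merged with any switch that it makes at its starting time. This gives $\hat Y^{p,j}\le U:=U^{p,j}(\hat Y)$ and $W^i\ge W^k-\hat g^{i,k}$. Integrating the latter against a coupling gives (S2).

Let $\sigma\le\tau$ be as in (S3), and set $H_t=U_t\one_{\{t<\tau\}}+\hat Y^{p,j}_\tau\one_{\{t\ge\tau\}}$. Take a stopping time $\nu\in[\sigma,\tau]$ and $\beta\in\mathcal B^j_\nu$. Let $\theta$ be the first switching time of $\beta$, capped at $\tau$. Then $\sum_ip_iW^i_\theta(\beta)\ge H_\theta$, and player 1 may idle until $\theta$. Therefore
\[
\hat Y^{p,j}_\nu\ge S_\nu:=\essinf_{\nu\le\theta\le\tau}\E\Big[\int_\nu^\theta f^{p,j}_tdt+H_\theta\Bigm|\F_\nu\Big].
\]
In this stopping problem the first time $\theta_\varepsilon\ge\sigma$ at which $S\ge H-\varepsilon$ is $\varepsilon$-optimal \cite{EK}. Since $U-\hat Y^{p,j}$ is continuous and positive on $[\sigma,\tau)$, we have $\theta_\varepsilon\to\tau$ as $\varepsilon\to0$. Since $H\ge\hat Y^{p,j}$ on $[\sigma,\tau]$,
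\[
\hat Y^{p,j}_\sigma+\varepsilon\ge\E\Big[\int_\sigma^{\theta_\varepsilon}f^{p,j}_tdt+\hat Y^{p,j}_{\theta_\varepsilon}\Bigm|\F_\sigma\Big].
\]
Letting $\varepsilon\to0$ proves (S3).
\end{proof}

To prove minimality we must produce a good fractional strategy for player 1. Fix $s<T$.

\begin{lemma}\label{lem:count}
\begin{enumerate}[(a)]
\item For each $\kappa>0$ there are $c>0$ and a stopping time $\theta_0\ge s$ with $\PP(\theta_0<T)\le\kappa$ and the following property. A control started at $s$, with cost $C$, switches at most $c(1+C)$ times before $\theta_0$.
\item For each $\eta>0$ there is $M$ such that, for all $A\in\F_s$, $i$ and $\beta$,
\[
\E_A[W^i_s(\beta)]\le\eta+\sup\{\E_A[R_s(\alpha,\beta)]:\alpha\in\mathcal A^i_s\text{ has at most $M$ switches}\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\theta_0$ be the first $t'\ge s$, capped at $T$, such that $g^{a,b}_t+g^{b,b'}_{t'}\le1/n$ for one of the players, some $a\ne b\ne b'$ and some $t\in[s\vee(t'-T/n),t']$. By Assumption~\ref{ass:1} and continuity, $\PP(\theta_0<T)\to0$ as $n\to\infty$. Pairing consecutive switches within each interval of length $T/n$ bounds their number before $\theta_0$ by $n+2nC$.

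(b) Only controls that do at least as well as idling under $\E_A$ matter, and these satisfy $\E_A[\hat C(\alpha)]\le2\E[\Xi]$. By (a), the probability that $A$ occurs and $\alpha$ switches more than $M$ times is at most $\kappa+c(1+2\E[\Xi])/M$. Now freeze $\alpha$ as in Remark~\ref{rem:freeze}.
\end{proof}

\begin{proposition}\label{prop:key}
Let $p\in\Delta$, $j\in\Gamma^2$, $A\in\F_s$ and $\varepsilon>0$. There are a grid $s=t_0<\dots<t_N=T$ and a strategy $\bar\pi$ with values in $\mathcal P^p_s$ such that:
\begin{enumerate}[(a)]
\item $\bar\pi(\beta)$ is defined path by path for every control $\beta$ started at $(s,j)$, and its restriction to $[s,t_{n+1}]$ depends on $\beta$ only through $\beta|_{[s,t_n]}$;
\item the controls $\bar\pi(\beta)$ take values in one finite subset of $\Delta$ and have a uniformly bounded number of jumps;
\item $\E_A[R_s(\bar\pi(\beta),\beta)]\ge\E_A[\hat Y^{p,j}_s]-\varepsilon$ for every $\beta\in\mathcal B^j_s$.
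\end{enumerate}
\end{proposition}

\begin{proof}
Fix $\eta\in(0,1)$, take $M$ from Lemma~\ref{lem:count}(b), and write $R=R_s$. A sequence $\jj=(j_1,\dots,j_{N-1})$ in $\Gamma^2$ also denotes the control equal to $j$ on $[s,t_1]$ and to $j_n$ on $(t_n,t_{n+1}]$.

\smallskip
\emph{Step 1: sampling player 2.} Take $c$ and $\theta_0$ from Lemma~\ref{lem:count}(a), and a uniform grid of mesh $\delta$. Let $\theta$ be the minimum of $\theta_0$ and the first $t\geq s$ with $\mathcal E(s\vee(t-\delta),t)\ge\eta/(2c)$. Choose $\kappa$ and then $\delta$ so small that $Z:=(2\Xi+G)\one_{\{\theta<T\}}$ has mean at most $\eta$. Define $\jj(\beta)$ by $j_n(\beta)=\beta_{t_n\wedge\theta}$. For all $\alpha$ and $\beta$ we have, path by path,
\begin{equation}\label{eq:sample}
R(\alpha,\beta)\ge R(\alpha,\jj(\beta))-\eta\big(1+\check C(\beta)\big)-Z.
\end{equation}
Indeed, consider a block $[t_n,t_{n+1})$ with $t_{n+1}\le\theta$. If $\beta$ does not switch in it, it contributes no error. Otherwise it contributes at most $2\mathcal E(t_n,t_{n+1})\le\eta/c$, by \eqref{eq:short} and, for the last block, terminal consistency. There are at most $c(1+\check C(\beta))$ blocks of the second kind. On $\{\theta<T\}$ the remaining rewards differ by at most $2\Xi$, and $\jj(\beta)$ makes at most one more switch.

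\smallskip
\emph{Step 2: a minimax problem.} A \emph{plan} from $i$ is a family $\mathbf a=(\alpha^{\jj})$ in $\mathcal A^i_s$, each member having at most $M$ switches, such that $\alpha^{\jj}|_{[s,t_{n+1}]}$ depends on $\jj$ only through $j_1,\dots,j_n$. A \emph{mixed plan} $\mu$ is a finitely supported probability on plans under which the initial mode has law $p$. A \emph{lottery} is a random probability vector $r=(r^{\jj})$ whose marginal on $(j_1,\dots,j_n)$ is $\F_{t_n}$-measurable for each $n$. Put
\[
\Lambda(\mathbf a,r)=\sum_{\jj}\E_A[r^{\jj}R(\alpha^{\jj},\jj)],
\]
and extend $\Lambda$ linearly to mixed plans. The lotteries form a convex weakly compact subset of a product of $L^2$ spaces. The function $\Lambda$ is affine in each variable and weakly continuous in $r$. The minimax theorem \cite{Fan} provides a lottery $r$ with
\[
\Lambda^*:=\sup_\mu\min_{r'}\Lambda(\mu,r')=\sum_ip_i\sup_{\mathbf a\text{ from }i}\Lambda(\mathbf a,r).
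\]

\smallskip
\emph{Step 3: drawing the lottery from the Brownian motion.} We show that
\begin{equation}\label{eq:pure}
\E_A[\hat Y^{p,j}_s]\le\Lambda^*+\eta.
\end{equation}
Given $j_1,\dots,j_{n-1}$, divide $[0,1)$ into intervals whose lengths are the conditional probabilities of $j_n$ under $r$. We take the endpoints to be Borel functions of the path $\omega$ on $[0,t_n]$. For $u\in[0,1)^{N-1}$ define $\jj(\omega;u)$ recursively, with $j_n$ the label of the interval containing $u_n$. If $u$ is uniform, $\jj(\omega;u)$ has law $r(\omega)$.

Let $0<\gamma<\delta$. Let $\xi_n$ be the uniform variable obtained from the first coordinate of $B_{t_n+\gamma}-B_{t_n}$ by applying its distribution function. Let $\beta^\gamma\in\mathcal B^j_s$ move to $j_n(B;\xi)$ at time $t_n+\gamma$, for $1\le n<N$. On an extension of the space take an independent Brownian motion $B'$, and set
\[
I=\bigcup_{n=1}^{N-1}(t_n,t_n+\gamma],\qquad \tilde B=\int\one_{I^c}\,dB+\int\one_I\,dB',\qquad\tilde\jj=\jj(\tilde B;\xi).
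\]
Then $\tilde B$ is a Brownian motion independent of $\int\one_I\,dB$. It equals $B$ on $[0,s]$ and tends to $B$ uniformly in probability as $\gamma\to0$. Let $\tilde R$ be the payoff with the data evaluated along $\tilde B$.

If $F$ is an integrable Borel functional with values in a separable Banach space, then $F(\tilde B)\to F(B)$ in $L^1$. To see this, approximate $F$ by bounded continuous functionals. We apply this to the data, with $f$ in $L^1[0,T]$ and the costs in $C[0,T]$, and to the endpoints of the intervals. As $\xi$ is uniform and independent of $\tilde B$, we obtain $\PP(\tilde\jj\ne\jj(B;\xi))\to0$. Delaying fewer than $N$ switches by $\gamma$ has a vanishing effect on the payoff. Hence
\begin{equation}\label{eq:couple}
\E\big|R(\alpha,\beta^\gamma)-\tilde R(\alpha,\tilde\jj)\big|\to0\quad(\gamma\to0),
\end{equation}
uniformly over the $\alpha\in\mathcal A^i_s$ with at most $M$ switches.

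Fix such an $\alpha$, in a version that is a non-anticipative Borel functional with at most $M$ switches on every path. Let $\zeta$ consist of the relative positions of the $\xi_n$ within the intervals that define $\tilde\jj$, together with the part of $\int\one_I\,dB$ independent of $\xi$ (the bridges and the other coordinates). Then $\zeta$ is independent of $(\tilde B,\tilde\jj)$. For $t\le t_{n+1}$, the path $B|_{[0,t]}$ is a Borel function of $\tilde B|_{[0,t]}$, of $\tilde j_1,\dots,\tilde j_n$ and of $\zeta$. Substituting this function into $\alpha$ yields, for each fixed $\zeta$, a plan $\mathbf a^\zeta$ driven by $\tilde B$. Given $\tilde B$, the sequence $\tilde\jj$ has law $r(\tilde B)$. Therefore
\[
\E_A[\tilde R(\alpha,\tilde\jj)]=\E[\Lambda(\mathbf a^\zeta,r)]\le\sup_{\mathbf a\text{ from }i}\Lambda(\mathbf a,r).
\]
By \eqref{eq:couple} and the choice of $M$, we get $\limsup_{\gamma\to0}\sum_ip_i\E_A[W^i_s(\beta^\gamma)]\le\Lambda^*+\eta$. This proves \eqref{eq:pure}.

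\smallskip
\emph{Step 4: keeping a fraction idle.} Choose $\mu$ with $\min_{r'}\Lambda(\mu,r')\ge\Lambda^*-\eta$. For a plan $\mathbf a$ write $\mathbf a(\beta)=\alpha^{\jj(\beta)}$, which is an adapted control. Define
\[
\bar\pi(\beta)_t=\eta p+(1-\eta)\sum_{\mathbf a}\mu(\mathbf a)\,e_{\mathbf a(\beta)_t}.
\]
Properties (a) and (b) are clear. By concavity and \eqref{eq:sample},
\[
R(\bar\pi(\beta),\beta)\ge\eta\big(\check C(\beta)-\Xi\big)+(1-\eta)\Big(\sum_{\mathbf a}\mu(\mathbf a)R(\mathbf a(\beta),\jj(\beta))-\eta\check C(\beta)-\eta-Z\Big).
\]
The total coefficient of $\check C(\beta)$ is non-negative: the fees collected by the idle fraction pay for the sampling error. Since $(\one_{\{\jj(\beta)=\jj\}})_{\jj}$ is a lottery, \eqref{eq:pure} gives
\[
\E_A[R(\bar\pi(\beta),\beta)]\ge\E_A[\hat Y^{p,j}_s]-\eta\,(4+2\E[\Xi]).
\]
Taking $\eta$ small proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ver}]
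\emph{Proof of (i):} By Lemma~\ref{lem:super}, only minimality remains. Let $Y$ be a supersolution, and let $\bar\pi$ be as in Proposition~\ref{prop:key}. Property (a) lets us construct $\beta$ and $\pi=\bar\pi(\beta)$ block by block with the following rule. While in mode $j'$, player 2 switches at the first $t<T$ at which $Y^{q,j'}_t\ge U^{q,j'}_t(Y)$ for $q=\pi_{t+}$. He moves to a mode $\ell$ that attains the minimum in $U^{q,j'}_t(Y)$.

By the strict triangle inequality, $Y^{q,\ell}_t<U^{q,\ell}_t(Y)$ after such a switch. The switches cannot accumulate. Otherwise some cycle of modes would be run infinitely often while $\pi$ is constant. Adding the inequalities along this cycle and passing to the limit would give a cycle of non-positive cost for player 2, contrary to Assumption~\ref{ass:1}.

Now follow $Y^{\pi,\beta}$ through the successive jump times of $(\pi,\beta)$. Use (S2) at a jump of $\pi$, then the switching rule at a jump of $\beta$, (S3) between jumps, and (S1) at $T$. Only finitely many indices occur, by (b). Dominated convergence, with monotone convergence for the fees of player 2, shows that $\check C(\beta)$ is integrable and $Y^{p,j}_s\ge J_s(\pi,\beta)$. By (c), $\E_A[Y^{p,j}_s]\ge\E_A[\hat Y^{p,j}_s]-\varepsilon$. As $A$ and $\varepsilon$ are arbitrary, $Y\ge\hat Y$.

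\emph{Proof of (ii):} A fractional control $\pi$ can be simulated with independent auxiliary variables. Draw the initial mode from $p$, and at each jump of $\pi$ move according to a measurably chosen optimal coupling. Each value of the auxiliary variables gives an ordinary control, and the average payoff is $R_s(\pi,\beta)$. Thus $J_s(\pi,\beta)\le\sum_ip_iW^i_s(\beta)$. Both expressions in (ii) are therefore at most $\hat Y^{p,j}_s$, the second because constant maps are strategies.

For the first expression, the reverse inequality follows from Proposition~\ref{prop:key} with $A=\Omega$ and pasting. For the second, fix $\bar\beta$. By (a), $N$ iterations of $\pi\mapsto\bar\pi(\bar\beta(\pi))$ reach a fixed point $\pi$. By (c), $\E_A[J_s(\pi,\bar\beta(\pi))]\ge\E_A[\hat Y^{p,j}_s]-\varepsilon$, where $A$ and $\varepsilon$ are again arbitrary.

\emph{Proof of (iii):} By (i), $(Y')^{i,j}_s\le\check V^{i,j}_s\le\hat V^{i,j}_s\le Y^{i,j}_s$. The outer inequalities are equalities for $Y'=\check Y$ and $Y=\hat Y$.
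\end{proof}

\section{Rigidity and non-existence for diffusions}\label{sec:diff}

Let $X^{s,x}$ solve $dX_t=b(t,X_t)dt+\varsigma(t,X_t)dB_t$ in $\R^{d'}$, with $X_t=x$ for $t\le s$. In this section we add the following conditions to Assumption~\ref{ass:1}.

\begin{assumption}\label{ass:2}
The coefficients $b$ and $\varsigma$ are bounded, continuous, and Lipschitz in $x$ uniformly in $t$, and $\varsigma\varsigma^\top$ is uniformly positive definite. The rewards are $f^{i,j}(t,X_t)$ and $h^{i,j}(X_T)$ for continuous functions of polynomial growth. The switching costs are constant, and positive off the diagonal.
\end{assumption}

\begin{lemma}\label{lem:markov}
There are deterministic continuous functions $\hat v^{p,j}$ and $\check v^{i,j}$ of polynomial growth such that $\hat Y^{p,j}_t=\hat v^{p,j}(t,X^{s,x}_t)$ and $\check V^{i,j}_t=\check v^{i,j}(t,X^{s,x}_t)$ for $t\ge s$.
\end{lemma}

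\begin{proof}
We use the argument of Buckdahn and Li \cite{BL}. A Cameron--Martin shift that is constant after $s$ leaves $X^{s,x}$ unchanged and permutes the controls with boundedly many switches. So the $\F_s$-measurable variable $\hat v^{p,j}(s,x):=\hat Y^{p,j}_s$ is invariant under all such shifts, and hence is deterministic.

Changing the rewards changes $\hat Y^{p,j}_t$ by at most the conditional mean of the quantity $\Xi$ formed from their differences on $[t,T]$. Stability of the equation for $X$ then gives continuity in $x$, locally uniformly in $s$. It also gives $\hat Y^{p,j}_t=\hat v^{p,j}(t,X_t)$, on approximating $X_t$ by simple random variables. Continuity in time follows from \eqref{eq:post}. The lower value is symmetric.
\end{proof}

We write $z=(t,x)$, and open sets are relatively open in $[0,T)\times\R^{d'}$. We use the following terms.
\begin{itemize}
\item The inequality $\LL\varphi\le\psi$ \emph{on $O$} means that, from every starting point in $O$, the process $\varphi(t,X_t)-\int^t\psi(r,X_r)dr$ is a supermartingale until it leaves $O$. For smooth $\varphi$, $\LL$ is the space-time generator of $X$.
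\item A point $(t',x')$ is \emph{accessible} from $(t,x)$ in $O$ if $t'>t$ and the two points are joined by a continuous path $r\mapsto(r,y(r))$ in $O$.
\item The switch $i\to k$ is \emph{tight against $j$} at $z$ if $\check v^{i,j}(z)=\check v^{k,j}(z)-\hat g^{i,k}$. The switch $j\to\ell$ is \emph{tight against $i$} if $\check v^{i,j}(z)=\check v^{i,\ell}(z)+\check g^{j,\ell}$. We say \emph{tight for $\hat v$} when $\hat v$ replaces $\check v$.
\end{itemize}
By Lemma~\ref{lem:super} and its mirror image, both $\hat v$ and $\check v$ satisfy the obstacle inequalities in \eqref{eq:system}, and
\begin{equation}\label{eq:pde}
\begin{aligned}
\LL\hat v^{p,j}&\le-f^{p,j}&&\text{where }\hat v^{p,j}<U^{p,j}(\hat v),\\
\LL\check v^{i,j}&\ge-f^{i,j}&&\text{where no switch out of $i$ is tight against $j$.}
\end{aligned}
\end{equation}

Given two modes $i\ne k$ of player 1, put
\[
u^j=\hat v^{(e_i+e_k)/2,\,j},\qquad\Phi^j=u^j-\tfrac12(\check v^{i,j}+\check v^{k,j})\ge0.
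\]
By \eqref{eq:Y}, $\Phi^j(z)=0$ means two things. The game has a value at both $(z,i,j)$ and $(z,k,j)$, and for each $\varepsilon>0$ a single control of player 2 is $\varepsilon$-optimal in both games.

\begin{theorem}\label{thm:rigid}
Suppose that Assumptions~\ref{ass:1} and \ref{ass:2} hold.
\begin{enumerate}[(i)]
\item \emph{Any number of modes:} Fix $i\ne k$ and $j$. Let $S$ be the set where some switch $j\to\ell$ is tight against both $i$ and $k$. Let $O$ be the set of points outside $S$ where no switch out of $i$ or $k$ is tight against $j$.

Suppose that the game has a value at $(z,i,j)$, where $z=(t,x)\notin S$, and that $i\to k$ is tight against $j$ at $z$. Suppose also that $O$ contains a cylinder $(t,t')\times\mathbb B$, where $\mathbb B$ is an open ball whose closure contains $x$. Then, on the set of points accessible in $O$ from this cylinder,
\begin{equation}\label{eq:flat}
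\Phi^j=0,\qquad\LL\check v^{i,j}=-f^{i,j},\qquad\LL\check v^{k,j}=-f^{k,j}.
\end{equation}
\item \emph{Two modes:} Let $m_1=2$, and let $\Sigma$ be the set of pairs $(z,j)$ at which a switch of player 1 is tight against $j$. The following are equivalent.
\begin{enumerate}[(a)]
\item The game has a value at $(z,1,j)$ and $(z,2,j)$ for all $(z,j)\in\Sigma$.
\item There are a set $\mathcal Z\supset\Sigma$ and a feedback rule for player 2, depending only on $(t,X_t)$ and his own mode, with the following property. From every $(z,j)\in\mathcal Z$, the resulting control $\beta^0$ keeps $(t,X_t,\beta^0_t)$ in $\mathcal Z$ and satisfies $W^i(\beta^0)=\check v^{i,j}(z)$ for both $i=1$ and $i=2$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{remark}
The mechanism is a feint. At his switching boundary, player 1 can delay the decision for a time $\varepsilon$ at a cost of order $\varepsilon$. Meanwhile $X$ moves a distance of order $\sqrt\varepsilon$. If the opponent is hurt at all by not knowing the decision, the gain is of order $\sqrt\varepsilon$ and exceeds the cost.
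\end{remark}

We apply this to games with
\begin{equation}\label{eq:model}
h=0,\qquad f^{i,j}(t,x)=\lambda_i\cdot x-\mu_j\cdot x+a^{i,j}(t,x).
\end{equation}
Here $\lambda_i,\mu_j\in\R^{d'}$, and $a=(a^{i,j})$ lies in the space $\mathrm{BUC}$ of bounded uniformly continuous functions, with the supremum norm. Define
\begin{align*}
P_i&=\{w:(\lambda_{i'}-\lambda_i)\cdot w<\hat g^{i,i'}\text{ for all }i'\ne i\},\\
P_i^*&=\{w:(\lambda_i-\lambda_{i'})\cdot w>\hat g^{i',i}\text{ for all }i'\ne i\}\subset P_i.
\end{align*}
Let $P_{i\to k}$ be defined like $P_i$, but with equality for $i'=k$. Define $Q_j$, $Q_j^*$ and $Q_{j\to\ell}$ in the same way from $\mu$ and $\check g$. Near the horizon, in the variable $w=(T-t)x$, these sets describe where a player keeps a mode, is forced into it, or is about to leave it.

\begin{definition}
Modes $i\ne k$ and $j\ne\ell$ are \emph{interlocked} if the four sets
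\[
P_i^*,\qquad P_i\cap Q_j^*,\qquad P_{i\to k}\cap Q_j,\qquad P_i\cap P_k\cap Q_{j\to\ell}
\]
are non-empty. This condition does not involve $a$.
\end{definition}

\begin{theorem}\label{thm:generic}
Suppose that Assumptions~\ref{ass:1} and \ref{ass:2}, the non-free loop property and \eqref{eq:model} hold, and that $i,k,j,\ell$ are interlocked. Fix $w^2\in P_i\cap P_k\cap Q_{j\to\ell}$, and for $\iota\in\{i,k\}$ put
\[
F_\iota(\rho)=(f^{\iota,j}-f^{\iota,\ell})(T,\rho w^2),\qquad M_\iota(\rho)=\max_{[0,\rho]}F_\iota.
\]
If the game has a value at even one initial state with $s<T$, then
\begin{equation}\label{eq:nec}
M_i(\rho)-M_k(\rho)\to0\quad\text{as }\rho\to\infty.
\end{equation}
Consequently, in each of the following cases there is no value at any initial state with $s<T$:
\begin{enumerate}[(i)]
\item for all $a$ in an open dense subset of $\mathrm{BUC}$;
\item whenever $a^{i,j}+a^{k,\ell}-a^{i,\ell}-a^{k,j}$ is bounded away from zero.
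\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:iff}
\begin{enumerate}[(a)]
\item Suppose that Assumptions~\ref{ass:1} and \ref{ass:2}, the non-free loop property and \eqref{eq:model} hold. Let $a$ be a constant matrix, and let the $m_1+m_2-2$ vectors $\lambda_i-\lambda_1$, $\mu_j-\mu_1$ $(i,j\ge2)$ be linearly independent. Then, at any initial state with $s<T$, the game has a value if and only if $a^{i,j}=a_1^i+a_2^j$ for some vectors $a_1,a_2$.
\item Let $X$ be a real Brownian motion, $m_1=m_2=2$, $h=0$ and $f^{i,j}(x)=(i-j)x+\varepsilon\,ij$. Let the two players pay positive fees $\hat c\ne\check c$ for each switch. If $\varepsilon\ne0$, there is no value at any initial state with $s<T$.
\end{enumerate}
\end{corollary}

\subsection{Proof of Theorem~\ref{thm:rigid}}

\begin{lemma}\label{lem:hopf}
Let $\varphi\ge0$ be continuous with polynomial growth.
\begin{enumerate}[(a)]
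\item If $\LL\varphi\le0$ on $O$ and $\varphi(z)=0$ for some $z\in O$, then $\varphi$ vanishes at every point accessible from $z$ in $O$.
\item Let $\LL\varphi\le0$ on $\mathcal C=\{(t,x):t_0<t<t_1,\ |x-y(t)|<r\}$, where $y$ is affine. Suppose that $|x_0-y(t_0)|\le r$ and $\E[\varphi(t_0+\varepsilon,X^{t_0,x_0}_{t_0+\varepsilon})]=O(\varepsilon)$. Then $\varphi=0$ on $\mathcal C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A non-negative supermartingale started at zero stays at zero. By the support theorem \cite{SV}, $X$ stays in any tube around a given continuous path with positive probability.

(b) Suppose not. By (a) there is $t_2\in(t_0,t_1)$ such that $\varphi>0$ on $\mathcal C\cap\{t\le t_2\}$. Let $r(t)$ decrease linearly from $r$ at $t_0$ to $r/2$ at $t_2$. For $t\in[t_0,t_2]$ put $q=r(t)^2-|x-y(t)|^2$ and $\psi=e^{Kt}(e^{Lq}-1)$. Then
\[
e^{-Kt}\LL\psi=K(e^{Lq}-1)+e^{Lq}\big(L\,\LL q+\tfrac12L^2|\varsigma^\top\nabla_xq|^2\big).
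\]
Consider the set $\{q\ge0\}$. For large $L$ the last bracket is non-negative where $|x-y(t)|\ge r/4$. Elsewhere $q\ge3r^2/16$, so for large $K$ we have $\LL\psi\ge0$ on the whole set.

For small $c>0$, $\varphi\ge c\psi$ on the top slice and on the lateral boundary of this set. By optional stopping the inequality holds inside it too. Hence $\varphi\ge c'q^+$ on $[t_0,t_2]\times\R^{d'}$ for some $c'>0$.

At $(t_0,x_0)$, either $q>0$, or $q=0$ and $\nabla_xq\ne0$. Moreover $(X_{t_0+\varepsilon}-x_0)/\sqrt\varepsilon$ converges in law to a non-degenerate Gaussian vector. In both cases $\E[q^+(t_0+\varepsilon,X_{t_0+\varepsilon})]\ge c''\sqrt\varepsilon$ for small $\varepsilon$, with $c''>0$. This contradicts the hypothesis.
\end{proof}

The costs are constant, so \eqref{eq:post} and its mirror image show that $\Phi^j$ satisfies the $O(\varepsilon)$ hypothesis of Lemma~\ref{lem:hopf}(b) at each of its zeros. We need two further observations.

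First, suppose that the game has a value at $(z,i,j)$ and that $i\to k$ is tight against $j$ at $z$. Then (S2) gives, at $z$,
\begin{equation}\label{eq:zero}
u^j\le\hat v^{i,j}+\tfrac12\hat g^{i,k}=\tfrac12(\check v^{i,j}+\check v^{k,j}),\qquad\text{so that }\Phi^j(z)=0.
\end{equation}
Second, at any zero of $\Phi^j$,
\begin{equation}\label{eq:contact}
u^\ell+\check g^{j,\ell}-u^j=\Phi^\ell+\tfrac12\sum_{\iota\in\{i,k\}}\big(\check v^{\iota,\ell}+\check g^{j,\ell}-\check v^{\iota,j}\big),
\end{equation}
and every term on the right is non-negative.

\begin{lemma}\label{lem:spread}
Let $O$ be as in Theorem~\ref{thm:rigid}(i). If $\Phi^j$ vanishes at a point of $O$, then \eqref{eq:flat} holds on the open set of points accessible from it in $O$.
\end{lemma}

\begin{proof}
By \eqref{eq:contact}, $u^j$ is strictly below its obstacle near any zero of $\Phi^j$ outside $S$. By \eqref{eq:pde}, $\LL\Phi^j\le0$ near any zero in $O$. Along a path in $O$, the times at which $\Phi^j=0$ form a closed set. By Lemma~\ref{lem:hopf}(a), this set contains a right neighbourhood of each of its points. So $\Phi^j=0$ on the accessible set.

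On that set $\LL\check v^{\iota,j}\ge-f^{\iota,j}$ for $\iota=i,k$. The half-sum of these two functions is $u^j$, which satisfies the reverse inequality. Both inequalities are therefore equalities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
\emph{Proof of (i):} By \eqref{eq:zero}, $\Phi^j(z)=0$. Since $z\notin S$, $u^j$ is strictly below its obstacle near $z$. Hence $\LL\Phi^j\le0$ on a small subcylinder that still has $z$ on its closed base. By Lemma~\ref{lem:hopf}(b), $\Phi^j$ vanishes on that subcylinder. Now apply Lemma~\ref{lem:spread}.

\emph{Proof of (ii):} Clearly (b) implies (a). Assume (a), and let $\mathcal Z=\{(z,j):\Phi^j(z)=0\}$. By \eqref{eq:zero}, $\Sigma\subset\mathcal Z$. Let $O^j$ be the set where $u^j$ is strictly below its obstacle. Then \eqref{eq:pde} gives $\LL\Phi^j\le0$ on $O^j\cap\{\Phi^j>0\}$.

We claim that zeros of $\Phi^j$ spread to all accessible points of $O^j$. It suffices to treat a straight segment from a zero to a later point. If $\Phi^j>0$ at that point, surround the segment by a closed slanted cylinder in $O^j$, so thin that $\Phi^j>0$ on its top slice. Let $t_0$ be the last time at which $\Phi^j$ has a zero in the cylinder. Lemma~\ref{lem:hopf}(b), applied to the part after $t_0$, gives a contradiction.

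Let player 2 switch as soon as $u^j$ meets its obstacle, to a minimising mode. As in the proof of Theorem~\ref{thm:ver}(i), this defines a control $\beta^0$ with finitely many switches. Start it in $\mathcal Z$. By the claim and \eqref{eq:contact}, the state stays in $\mathcal Z$, and every switch of $\beta^0$ is tight against both modes of player 1.

At a point of $\mathcal Z$, the function $p\mapsto\hat v^{p,j}-\sum_ip_i\check v^{i,j}$ is concave, non-negative, and zero at the midpoint of $\Delta$. So it vanishes identically. The non-negative functions $p\mapsto\hat v^{p,\ell}+\check g^{j,\ell}-\hat v^{p,j}$ are then concave. If they are positive at the midpoint, they are positive at every interior $p$.

Thus (S3) applies, between the switches of $\beta^0$, for every interior $p$. Letting $p\to e_i$ shows that $\check v^{i,j}(t,X_t)+\int^tf^{i,j}$ is a supermartingale on these intervals, for $i=1,2$. For any $\alpha$, follow $\check v^{\alpha,\beta^0}$ through the switches of both players as before. This shows that $\check C(\beta^0)$ is integrable and $J(\alpha,\beta^0)\le\check v^{i,j}(z)$. Since also $W^i(\beta^0)\ge\hat v^{i,j}(z)\ge\check v^{i,j}(z)$, we obtain (b).
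\end{proof}

\subsection{Proof of Theorem~\ref{thm:generic}}

Write $\delta=T-t$ and $D^{i,j}=\hat v^{i,j}-\check v^{i,j}\ge0$. Suppose that some component of $D$ vanishes at a point with time $s<T$.

\smallskip
\emph{Step 1: the game near the horizon.} Consider the game started at $(t,x)$. Replace the running rewards by the constants $f^{i',j'}(T,x)$, and call the result the \emph{frozen game}. This changes every expected payoff by $o(\delta)$, uniformly in $x$. Dropping $a$ as well changes it by $O(\delta)$ and leaves a separated game, in which each player switches at once or never. So, uniformly in $x$, both $\hat v^{i',j'}$ and $\check v^{i',j'}$ equal
\begin{equation}\label{eq:approx}
A_{i'}(\delta x)-A'_{j'}(\delta x)+O(\delta),
\end{equation}
where
\[
A_{i'}(w)=\max_{i''}\{\lambda_{i''}\cdot w-\hat g^{i',i''}\},\qquad A'_{j'}(w)=\max_{j''}\{\mu_{j''}\cdot w-\check g^{j',j''}\}.
\]
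Call $A_i-A_{i'}+\hat g^{i,i'}$ the \emph{margin} of the switch $i\to i'$. By the strict triangle inequality, it is positive on $P_i$, and also on $P_{i\to k}$ when $i'\ne k$. The same inequality gives $P_{i\to k}\subset P_k$. The corresponding statements hold for player 2. All the sets $P_{i'}$ and $Q_{j'}$ are convex neighbourhoods of $0$.

Suppose that $\delta x$ ranges over a compact set on which the margin of a switch is positive. By \eqref{eq:approx}, for small $\delta$ that switch is not tight against any mode, either for $\check v$ or for $\hat v$.

\smallskip
\emph{Step 2: forced switches.} Let $w\in P_i^*$ and $x=w/\delta$. We claim that, for small $\delta$, every switch $i'\to i$ is tight at $(t,x)$, against every mode and for both values. The analogous claim holds on $Q_j^*$.

Let $\theta$ be the exit time of $X$ from the unit ball about $x$, capped at $T$. There is $c>0$ such that, for small $\delta$ and up to time $\theta$,
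\[
f^{i,j'}-f^{i'',j'}\ge(\hat g^{i'',i}+c)/\delta\qquad\text{for all }i''\ne i\text{ and all }j'.
\]
Given $\alpha\in\mathcal A^{i'}_t$, let $\sigma$ be the first time it switches into $i$, or $T$ if it never does. Put $\nu=\sigma\wedge\theta$. Let $\alpha'$ equal $i$ on $[t,\nu]$ and $\alpha$ afterwards. Then, for every $\beta$,
\[
R_t(\alpha',\beta)-R_t(\alpha,\beta)\ge\hat g^{i',i}+c(\nu-t)/\delta-2G\one_{\{\theta<\sigma\}}.
\]
On $\{\nu<T\}$ this follows from the triangle inequality. On $\{\nu=T\}$, apply the triangle inequality to the mode $i''$ visited by $\alpha$ for which $\hat g^{i'',i}$ is smallest. By It\^o's formula,
\[
\PP(\theta<\sigma\mid\F_t)\le\E[|X_\nu-x|^2\mid\F_t]\le C\,\E[\nu-t\mid\F_t].
\]
So for small $\delta$ we have $J_t(\alpha,\beta)\le J_t(\alpha',\beta)-\hat g^{i',i}$ for all $\beta$. The claim follows.

\smallskip
\emph{Step 3: $D^{i,j}(t,0)=0$ for all $t$ near $T$.} Call a pair of modes \emph{free} at a point if no switch of player 1 out of it is tight for $\check v$, and no switch of player 2 out of it is tight for $\hat v$. Where a pair is free, its component of $D$ satisfies $\LL D\le0$, by \eqref{eq:pde}.

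Suppose that $D$ vanishes at a pair that is not free. The obstacle inequalities show that $D$ also vanishes at the target of the tight switch. Following such switches cannot produce a cycle, since the cycle would be a free loop. So wherever some component of $D$ vanishes, the component of some free pair vanishes. Arguing along paths as in Lemma~\ref{lem:spread}, we get $\min_{i',j'}D^{i',j'}=0$ on $(s,T)\times\R^{d'}$.

Choose $w^*\in P_i^*$ and $w^0\in P_i\cap Q_j^*$. For small $\delta$, follow a path along which $\delta x$ moves on segments from $w^*$ to $w^0$, and then to $0$, where it stays. At $w^*$, Step 2 gives $\min_{j'}D^{i,j'}=0$. This persists on the first segment, where no switch out of $i$ is tight. At $w^0$, Step 2 gives $D^{i,j}=0$. This persists from then on, because $(i,j)$ is free.

\smallskip
\emph{Step 4: $\Phi^j(t,0)=0$ for all $t$ near $T$.} Choose $w^1\in P_{i\to k}\cap Q_j$ and put $w=(1+\eta)w^1$. For small $\eta>0$ we have $w\in Q_j$. Also, all switches out of $i$, $k$ and $j$, except $i\to k$, have positive margins near the segment $[0,w]$. Fix a small $\delta$, and let $H$ be the closed unit neighbourhood of $[0,w/\delta]$. Among these switches, only $i\to k$ can be tight on $[t,T)\times H$.

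The switch $i\to k$ is tight against $j$ somewhere in this set. Otherwise \eqref{eq:pde}, used up to the exit time from the unit ball about $w/\delta$, would give
\[
\check v^{i,j}(t,w/\delta)\le(\lambda_i-\mu_j)\cdot w+O(\delta).
\]
This contradicts \eqref{eq:approx}, because $A_i(w)-A'_j(w)\ge(\lambda_i-\mu_j)\cdot w+\eta\hat g^{i,k}$.

Let $(t^*,x^*)$ be such a tight point with $t^*$ maximal. We have $t^*<T$, since $h=0$ and $\hat g^{i,k}>0$. On $(t^*,T)\times H$ the pair $(i,j)$ is free. By Step 3 and Lemma~\ref{lem:hopf}(a), $D^{i,j}$ vanishes there, and so by continuity at $(t^*,x^*)$. The point $x^*$ lies in a closed unit ball contained in $H$. Theorem~\ref{thm:rigid}(i) now gives $\Phi^j=0$ on $(t^*,T)\times H$.

\smallskip
\emph{Step 5: proof of \eqref{eq:nec}.} From here on $i$ and $k$ play symmetric roles. If \eqref{eq:nec} fails, we may therefore assume that $M_i(\rho)\ge M_k(\rho)+2\kappa$ for some $\kappa>0$ and arbitrarily large $\rho$. Note that $F_\iota(\rho)=\rho\,\check g^{j,\ell}+O(1)$. Passing to the points where $M_i$ is attained, we find arbitrarily large $\rho$ with $F_i(\rho)\ge M_k(\rho)+2\kappa$. For such $\rho$ define $\delta=T-t$ by
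\begin{equation}\label{eq:delta}
\check g^{j,\ell}/\delta=F_i(\rho)-\kappa,\qquad\text{so that }\delta\rho\to1.
\end{equation}
Fix $r>0$ such that every component of $f(T,\cdot)$ varies by at most $\kappa/4$ over distances at most $r$. Let $H$ now be the closed $r$-neighbourhood of $[0,\rho w^2]$.

Take $(t',x)\in[t,T)\times H$ and put $\delta'=T-t'$. The point $\delta'x$ is within $o(1)$ of the segment $[0,w^2]$, which lies in $P_i\cap P_k\cap Q_\ell$. So, for large $\rho$, the only switch out of $i$, $k$ or $j$ that can be tight at $(t',x)$ is $j\to\ell$.

In the frozen game started in mode $\iota\in\{i,k\}$, idling is best for player 1 against every $\beta$. Indeed, on any path where he switches, the linear rewards and fees together lose him a fixed positive amount, while $a$ contributes only $O(\delta')$. Hence
\begin{equation}\label{eq:fine}
\check v^{\iota,j'}(t',x)=\min_{j''}\{\delta'f^{\iota,j''}(T,x)+\check g^{j',j''}\}+o(\delta').
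\end{equation}
For $j'=\ell$ the minimum is attained at $j''=\ell$. It follows that
\[
(\check v^{k,j}-\check v^{k,\ell})(t',x)\le\delta'\big(M_k(\rho)+\kappa/2+o(1)\big)\le\delta'\big(\check g^{j,\ell}/\delta-\kappa/2+o(1)\big)<\check g^{j,\ell}.
\]
So $j\to\ell$ is not tight against $k$, and $[t,T)\times H\subset O$. By Step 4 and Lemma~\ref{lem:spread}, $\LL\check v^{i,j}=-f^{i,j}$ on a neighbourhood of this set.

Start $X$ at $(t,\rho w^2)$. It leaves the ball of radius $r$ before $T$ with probability $O(\delta^2)$, and $\check v$ and $\delta f$ are bounded on that ball, uniformly in $\rho$. Therefore
\[
\check v^{i,j}(t,\rho w^2)=\delta f^{i,j}(T,\rho w^2)+o(\delta).
\]
By \eqref{eq:fine}, the left side is at most $\delta f^{i,\ell}(T,\rho w^2)+\check g^{j,\ell}+o(\delta)$. Thus $\delta F_i(\rho)\le\check g^{j,\ell}+o(\delta)$, which contradicts \eqref{eq:delta}. This proves \eqref{eq:nec}.

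\smallskip
\emph{Step 6: the consequences.} The set of $a$ that satisfy \eqref{eq:nec} is closed in $\mathrm{BUC}$. Adding a constant $\varepsilon$ to $a^{i,j}$ adds $\varepsilon$ to $M_i$ and leaves $M_k$ unchanged. So this set has empty interior, which proves (i). In case (ii), $F_i-F_k$ has constant sign and is bounded away from zero, so \eqref{eq:nec} fails. \qed

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
(a) If $a$ is separated, then $J(\alpha,\beta)$ is a function of $\alpha$ plus a function of $\beta$, and the value exists.

For the converse, independence lets us prescribe the vectors $(\lambda_{i'}\cdot w)_{i'}$ and $(\mu_{j'}\cdot w)_{j'}$ separately, each up to an additive constant. Prescribing $\lambda_{i'}\cdot w=\frac12(\hat g^{i,i'}-\hat g^{i',k})$ in this sense gives $w\in P_{i\to k}$, by the strict triangle inequality. The same construction works for $Q_{j\to\ell}$. Hence all modes $i\ne k$ and $j\ne\ell$ are interlocked. By Theorem~\ref{thm:generic}(ii), a value forces $a^{i,j}+a^{k,\ell}=a^{i,\ell}+a^{k,j}$ for all of them. This means that $a$ is separated.

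(b) The non-free loop property holds because $\hat c\ne\check c$. After exchanging the players if necessary, we may assume that $\hat c>\check c$. For $(i,k,j,\ell)=(1,2,2,1)$ the four sets are $(-\infty,-\hat c)$, $(\check c,\hat c)$, $\{\hat c\}$ and $\{-\check c\}$. Theorem~\ref{thm:generic}(ii) applies.
\end{proof}

\end{document}
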